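# The coarsest identifiable grid for Gaussian mixtures with arbitrary covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian mixtures have been fitted to binned and ordinal data for decades. Yet identifiability of the multivariate binned model is known only for diagonal covariance matrices, where $4K-2$ cut points per axis suffice for $K$ components. We remove this restriction. In every dimension, almost every grid with $4K-2$ cut points per axis separates all mixtures of $K$ Gaussians, whatever their covariance matrices, and no coarser grid does. For $K=2,3,4$, our proof needs at most two more cut points. We also prove that every grid is identifiable once its number of cut points exceeds a polynomial in $K$ which does not depend on the dimension. Marginal tables of order $2\lfloor\log_2K\rfloor+2$ are then sufficient, and this order is optimal. Finally, we show that the cut points themselves can be recovered, which establishes identifiability of the latent Gaussian mixture model for ordinal data.

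**Keywords:** Gaussian mixture models, Binned data, Identifiability, Ordinal data, Composite likelihood, Frugal learning

## 1 Introduction

Continuous measurements often reach the statistician as counts on a grid. This may be due to a coarse instrument, to a questionnaire with ordered answers, or to the deliberate compression of a huge dataset. Model-based clustering handles such data by fitting a Gaussian mixture to the counts. Algorithms were given by McLachlan and Jones (1988) and Cadez et al. (2002) for known cut points, and by Everitt (1988) and Ranalli and Rocci (2016) for unknown ones. Their output is meaningful only if two different mixtures cannot produce the same cell probabilities.

Antonazzo, Biernacki and Keribin (2023) observed that this property had not been established. They proved it for mixtures of $K$ Gaussians with *diagonal* covariance matrices, on grids with at least $4K-2$ cut points per axis. They expected a dense enough grid to identify the complete model, and they asked for the coarsest identifiable grid, since it governs the memory needed to cluster a large dataset.

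To our knowledge, no sufficient condition covers correlated components. Tensor methods (Allman et al. 2009) rely on independence of the variables within each component. Algebraic results (Améndola et al. 2018; Taveira Blomenhofer 2023) concern moments, which cannot be computed from counts. For unknown cut points, a single Gaussian is the classical polychoric model (Almeida and Mouchart 2003). For mixtures, there are a necessary condition (Ranalli and Rocci 2016) and simulation studies (Haslbeck et al. 2023).

Our main result is that correlations cost nothing: the smallest number of cut points per axis that identifies the complete model is exactly $4K-2$, in every dimension. The proof covers all $K$ except $2,3,4$, for which the answer is determined up to two cut points. We also treat arbitrary grids, marginal tables and unknown cut points. No bound or separation is imposed on the parameters.

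Section 2 sets the notation. Section 3 describes the identifiable grids, and Section 4 determines which marginal tables have to be stored. Section 5 deals with ordinal data, and Section 6 lists what remains open. The proofs are in Appendix A.

## 2 Binned Gaussian mixtures

### 2.1 The raw model

Let $D\ge2$. We denote by $\mathcal M_K$ the set of laws on $\mathbb R^D$ with density

$$\sum_{k=1}^K\pi_k\,\phi(x;\mu_k,\Sigma_k),\qquad \pi_k>0,\quad\sum_{k=1}^K\pi_k=1,$$

where the $\Sigma_k$ are arbitrary positive definite matrices. The vector of all parameters is $\psi$. Components may coincide, so $\mathcal M_K$ contains the mixtures with fewer components. Distinct Gaussian densities are linearly independent (Yakowitz and Spragins 1968). Hence a law determines $\psi$, up to relabelling and merging equal components.

### 2.2 Grids and tables

A grid $G=G_1\times\dots\times G_D$ has finite cut points $a_{d1}<\dots<a_{dR_d}$ on axis $d$. They define $R_d+1$ bins, two of which are unbounded. The *table* of a law $P$ is the array of probabilities of the cells. Its *tables of order $s$* are its marginal tables on all sets of $s$ variables.

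We call $G$ *identifiable* if distinct elements of $\mathcal M_K$ always have distinct tables. No exceptional parameter value is allowed. The words *almost every grid* refer to Lebesgue measure on the cut points, with $R_1,\dots,R_D$ fixed.

### 2.3 Difficulties of the complete model

With diagonal matrices, the probability of a cell under one component is a product, and the problem reduces to one dimension. With correlations, it is a combination of orthant probabilities, and this reduction fails. Letting the mesh tend to zero does not settle the question either. The parameter space is not compact, so any given grid is coarse relative to some mixtures.

## 3 Identifiable grids

### 3.1 The coarsest grid

Set

$$R^*(K)=4K-2\ \ \text{ for } K\notin\{2,3,4\},\qquad R^*(2)=8,\quad R^*(3)=11,\quad R^*(4)=15.$$

**Proposition 1 (Coarsest identifiable grid).** *In every dimension $D$:*

*(i) if $R_d<4K-2$ for some $d$, no grid is identifiable;*

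*(ii) if $R_d\ge R^*(K)$ for all $d$, almost every grid is identifiable.*

The exceptional set in (ii) does not depend on the mixture. An analyst who draws the cut points from any density, for instance by slightly jittering a regular grid, obtains with probability one a grid that separates all pairs of mixtures simultaneously.

### 3.2 Arbitrary grids

Sometimes the grid is imposed by the data. Define

$$s_0=\min\{D,\ 2\lfloor\log_2K\rfloor+2\}.$$

**Proposition 2 (Arbitrary grids).**

*(i) Every grid with $R_d\ge8^{s_0}K^3$ for all $d$ is identifiable. In particular, $64K^9$ cut points per axis suffice in every dimension.*

*(ii) Let $G$ be any grid with $R_d\ge4K-2$ for all $d$. For almost every $\psi$, no other element of $\mathcal M_K$ has the same tables of order two.*

Part (i) confirms the expectation of Antonazzo et al. (2023), and shows that only the number of cut points matters, not their spacing or position. Part (ii) gives generic identifiability of the complete model under exactly their condition.

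## 4 Estimation from marginal tables

### 4.1 Which tables must be stored

The full table has $\prod_d(R_d+1)$ cells, which is prohibitive for large $D$. Univariate tables are cheap, but they do not depend on the correlations. The next result gives the exact compromise.

**Proposition 3 (Order of the tables).** *On an identifiable grid, the tables of order $s_0$ determine every element of $\mathcal M_K$. There is no grid on which the tables of order $s_0-1$ do so.*

Thus $\binom{D}{s_0}(R^*(K)+1)^{s_0}$ counts are enough. For fixed $K$, this is polynomial in $D$.

### 4.2 Composite likelihood

For a set $S$ of variables, let $m_{Sb}$ be the observed counts in the corresponding marginal table, and let $t_{Sb}(\psi)$ be the model probabilities. As in Whitaker et al. (2020), consider the composite log-likelihood

$$\tilde\ell(\psi)=\sum_{|S|=s_0}\sum_b m_{Sb}\log t_{Sb}(\psi).$$

**Proposition 4 (Consistency).** *Let $G$ be identifiable and let the sample be i.i.d. Let $\hat\psi$ maximize $\tilde\ell$ over a compact parameter set that contains the true value and may include zero proportions. Then the fitted mixture converges almost surely to the true one in total variation.*

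## 5 Unknown cut points

For ordinal data, the grid is itself a parameter. The table is unchanged when increasing affine maps of the axes are applied to both the mixture and the grid. The first question is whether nonlinear maps can do the same. This is the identifiability problem for the Gaussian mixture copulas of Tewari et al. (2011).

Given two finite Gaussian mixtures $P$ and $\tilde P$ with marginal distribution functions $F_d$ and $\tilde F_d$, put $g_d=\tilde F_d^{-1}\circ F_d$.

**Proposition 5 (Gaussian mixture copulas).** *Suppose that $P$ and $\tilde P$ have the same copula, and let $X\sim P$. If $X_d$ is not independent of the remaining coordinates, then $g_d$ is affine.*

Some dependence is needed. If $X_d$ is independent of the other coordinates, its margin can be replaced by a single Gaussian without changing the copula. We say that $P$ has *no isolated variable* if for each $d$ there is an $e\neq d$ such that $X_d$ and $X_e$ are dependent.

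We call $(P,G)$ *identified* if every pair $(\tilde P,\tilde G)$ with $\tilde P\in\mathcal M_K$ and the same tables of order $s_0$ is the image of $(P,G)$ under increasing affine maps of the axes.

**Proposition 6 (Latent Gaussian mixtures for ordinal data).** *Let $P\in\mathcal M_K$ have no isolated variable.*

*(i) If $R_d\ge6K-4$ for all $d$, then $(P,G)$ is identified for almost every $G$.*

*(ii) If $R_d\ge2^{70K^2}$ for all $d$, then $(P,G)$ is identified for every $G$.*

*In both cases, tables of order two suffice if the $K$ components of $P$ have distinct margins on each axis.*

The last statement gives a sufficient condition for identification by the pairwise likelihood of Ranalli and Rocci (2016).

## 6 Conclusion

Binned Gaussian mixtures are identifiable without any restriction on their covariance matrices, and the required number of cut points per axis can be bounded independently of the dimension. Table 1 collects the sufficient conditions.

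**Table 1:** Sufficient numbers of cut points per axis.

| Cut points | Grids | Mixtures | Number |
|---|---|---|---|
| known | almost all | all | $R^*(K)$, optimal for $K\ne2,3,4$ |
| known | all | almost all | $4K-2$ |
| known | all | all | $8^{s_0}K^3\le64K^9$ |
| unknown | almost all, given $P$ | no isolated variable | $6K-4$ |
| unknown | all | no isolated variable | $2^{70K^2}$ |

We do not claim that the last four lines are sharp. We conjecture that every grid with $4K-2$ cut points per axis is identifiable, for every $K$. This would close the small gap at $K=2,3,4$ and replace the polynomial bound by a linear one.

## A Appendix

A *signed mixture of length $N$* is a function $f=\sum_{k=1}^Nc_k\phi(\cdot;\theta_k)$ with distinct $\theta_k=(\mu_k,\Sigma_k)$ and non-zero real $c_k$. Its distribution function $F$ is real analytic, jointly in its arguments and parameters. For a set $S$ of variables, $f_S$, $\theta^S$ and $G_S$ denote the corresponding margin, parameters and subgrid, with $f_\emptyset=\sum_kc_k$. Taking a margin, or fixing some coordinates, gives a signed mixture of length at most $N$.

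A grid *annihilates* $f$ if $f$ has integral zero on each cell. Equivalently, $F$ vanishes at every *node*, that is, at every point whose coordinates are cut points or $+\infty$. In that case $G_S$ annihilates $f_S$. Two elements of $\mathcal M_K$ have the same table exactly when their difference, of length at most $2K$, is annihilated.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

### Preliminary results

The first result is also the basis of the diagonal case.

**Proposition A.1** (Kalai et al. 2010; Valiant 2012, Proposition 11.5). *A non-zero univariate signed mixture of length $N$ has at most $2N-2$ real zeros.*

An annihilated function has a zero inside each bin. Hence a univariate grid with at least $4K-2$ cut points annihilates no non-zero signed mixture of length at most $2K$.

The second result removes the dependence on $D$. It adapts a halving argument familiar from population recovery (Wigderson and Yehudayoff 2016). Call a non-zero signed mixture on $\mathbb R^S$ *pure* if $f_{S\setminus\{d\}}=0$ for all $d\in S$.

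**Proposition A.2.** *Let $f$ be pure on $\mathbb R^S$ and let $T\subset S$. Group the terms of $f$ according to the value of $\theta_k^T$. Then each group has at least $2^{\lceil(|S|-|T|)/2\rceil}$ terms. Consequently, two distinct elements of $\mathcal M_K$ have distinct margins on some set of at most $s_0$ variables.*

*Proof.* We show by induction on $|U|$ that a non-zero signed mixture $h$ with $h_{S\setminus\{d\}}=0$ for all $d\in U$ has length at least $2^{\lceil|U|/2\rceil}$. This is clear for $U=\emptyset$.

Otherwise take $d\in U$. By linear independence, $h_{S\setminus\{d\}}=0$ means that the coefficients sum to zero over each set of terms with a common value of $\theta_k^{S\setminus\{d\}}$. So two terms agree outside $d$. They must differ in a covariance entry of index $(d,e)$, possibly with $e=d$, or in the $d$-th mean, in which case we put $e=d$.

Split $h$ according to the value of that entry. There are at least two non-zero parts. For $d'\in U\setminus\{d,e\}$, the entry is a function of $\theta^{S\setminus\{d'\}}$, so each part has zero margin on $S\setminus\{d'\}$. By induction each part has at least $2^{\lceil|U|/2\rceil-1}$ terms, which proves the claim.

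For the same reason, each group in the statement satisfies the hypothesis with $U=S\setminus T$.

Finally, let $f\ne0$ be a difference of two elements of $\mathcal M_K$, and let $S$ be minimal with $f_S\neq0$. Then $S\ne\emptyset$ and $f_S$ is pure. Taking $T=\emptyset$ gives $2^{\lceil|S|/2\rceil}\le2K$, so $|S|\le s_0$. □

The third result is a version of the Wronskian method of Voorhoeve and van der Poorten (1975) and Koiran et al. (2015). Binyamini et al. (2026) also use that method, and note that it gives a cubic bound for univariate Gaussian mixtures. We need it for triangular systems, allowing degenerate Wronskians.

**Proposition A.3.** *Let $y:\mathbb R\to\mathbb R^m$, $m\ge2$, solve $y'=A(x)y$, where $A$ is lower triangular and its entries are polynomials of degree at most one. For any constant row vector $c$, the function $cy$ vanishes identically or has at most $m^3/2$ real zeros.*

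*Proof.* Assume $cy\not\equiv0$. For a row vector $w$ of rational functions, put $\nabla w=w'+wA$, so that $(wy)'=(\nabla w)y$. The entries of $\nabla^ic$ are polynomials of degree at most $i$.

Set $w_0=c$. If $w_r\neq0$, let $p_r$ be its last non-zero entry, in position $j_r$, and put

$$w_{r+1}=\nabla w_r-\left(p_r'/p_r+A_{j_rj_r}\right)w_r.$$

Since $A$ is lower triangular, $w_{r+1}$ vanishes in all positions from $j_r$ on. Hence $j_0>j_1>\cdots$, and $w_r=0$ for some $r\le m$. By induction, $w_r-\nabla^rc$ is a combination of $c,\dots,\nabla^{r-1}c$ with rational coefficients.

Let $\Delta_r=p_0\cdots p_{r-1}$, with $\Delta_0=1$. The minor with rows $w_0,\dots,w_r$ and columns $j_0,\dots,j_{r-1},l$ is triangular and equals $\Delta_rw_{r,l}$. It also equals the same minor of the rows $c,\dots,\nabla^rc$, which is a polynomial of degree at most $\binom{r+1}2$. Therefore $v_r=\Delta_rw_ry$ is analytic on $\mathbb R$. Taking $l=j_r$ shows that $\Delta_{r+1}$ is a non-zero polynomial of degree at most $\binom{r+1}2$.

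If $\alpha_r$ is a primitive of $A_{j_rj_r}$, the definition of $w_{r+1}$ reads

$$\left(\frac{e^{-\alpha_r}v_r}{\Delta_{r+1}}\right)'=\frac{e^{-\alpha_r}\Delta_rv_{r+1}}{\Delta_{r+1}^2}.$$

Let $t\le m$ be the first index with $v_t\equiv0$, and let $Z$ count distinct real zeros. Then $v_{t-1}$ is a non-zero multiple of $e^{\alpha_{t-1}}\Delta_t$, so $Z(v_{t-1})\le\deg\Delta_t$. For $r<t-1$, apply Rolle's theorem on each interval delimited by the zeros of $\Delta_{r+1}$. This gives

$$Z(v_r)\le Z(v_{r+1})+\deg\Delta_r+2\deg\Delta_{r+1}+1.$$

Summing these inequalities,

$$Z(cy)\le\sum_{r=0}^{m-1}\left[\binom r2+2\binom{r+1}2+1\right]=\frac{m^2(m-1)}2+m\le\frac{m^3}2.\qquad\square$$

The next statement is the standard basis of dimension counts for analytic families, such as the theorem of Sontag (2002) that $2r+1$ generic experiments identify $r$ parameters. A direct use of that theorem would need a number of cut points growing with $D$.

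**Proposition A.4.** *Let $\Lambda\subset\mathbb R^p$ and $\Omega\subset\mathbb R^q$ be open, and let $\mathcal Z\subset\Lambda\times\Omega$ be the common zero set of finitely many real analytic functions. If the projection of $\mathcal Z$ on $\Omega$ is not null, there are a non-empty open set $U\subset\Omega$ and a smooth map $\lambda:U\to\Lambda$ with $(\lambda(\omega),\omega)\in\mathcal Z$ for all $\omega\in U$.*

*Proof.* A real analytic set is a countable union of analytic submanifolds (Bierstone and Milman 1988). One of them has a non-null projection. By Sard's theorem, the projection is a submersion at some point of it, so it has a local section. □

We use this with the following consequence of the constant rank theorem. A smooth map from a non-empty open subset of $\mathbb R^q$ to $\mathbb R^p$ is constant on some submanifold of dimension at least $q-p$.

The last two results serve for unknown cut points.

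**Proposition A.5.** *Let $g$ be an increasing analytic diffeomorphism of $\mathbb R$. Suppose that $u_i=(v_i\circ g)\,g'$ for $i=1,2$, where the $u_i$ and $v_i$ are univariate signed mixtures and $u_1,u_2$ are linearly independent. Then $g$ is affine.*

*Proof.* Write $A\doteq B$ if $A=B\,(1+O(e^{-\gamma x}))$ as $x\to+\infty$, for some $\gamma>0$. The *leading term* $c\phi(\cdot;\mu,\sigma^2)$ of a non-zero signed mixture $u$ is the one with the largest $(\sigma,\mu)$ in lexicographic order. Then

$$u(x)\doteq c\phi(x;\mu,\sigma^2),\qquad \bar u(x):=\int_x^\infty u\doteq c\,\bar\Phi\left(\frac{x-\mu}\sigma\right).$$

The function $L=-\log\bar\Phi$ satisfies $L'(z)\ge z$ and

$$L(z)=\tfrac12z^2+\log z+\tfrac12\log2\pi+z^{-2}+O(z^{-4}).\tag{1}$$

The hypothesis is linear in $(u_i,v_i)$. Subtracting a multiple of one pair from the other, we may assume that the leading parameters $(\mu_i,\sigma_i)$ of $u_1$ and $u_2$ differ. Let $(m_i,\tau_i)$ be those of $v_i$. Integration gives $\bar u_i=\bar v_i\circ g$.

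*Step 1: $g$ is affine up to an exponentially small term.* Put $z=(x-\mu_i)/\sigma_i$ and $w=(g(x)-m_i)/\tau_i$. The identity of tails first gives $w\sim z$, and then $L(w)=L(z)+\kappa_i+O(e^{-\gamma x})$ for a constant $\kappa_i$. By (1),

$$w=z+\frac{\kappa_i}z-\frac{\kappa_i+\kappa_i^2/2}{z^3}+O(z^{-5}).$$

With $h_i=\kappa_i\sigma_i^2$, this becomes

$$g(x)=m_i+\frac{\tau_i}{\sigma_i}\left[x-\mu_i+\frac{h_i}x+\frac{h_i\mu_i}{x^2}+\frac{h_i(\mu_i^2-\sigma_i^2-h_i/2)}{x^3}\right]+O(x^{-4}).\tag{2}$$

Compare (2) for $i=1,2$. The slopes agree, and $h_1=h_2$. If this value were non-zero, the next two coefficients would force $(\mu_1,\sigma_1)=(\mu_2,\sigma_2)$. So $\kappa_i=0$ and $w-z=O(e^{-\gamma x})$.

After composing $g$ with an affine map and transforming the $v_i$ accordingly, we have $g(x)=x+\varepsilon(x)$ with $\varepsilon(x)=O(e^{-\gamma x})$. By (2), now $(m_i,\tau_i)=(\mu_i,\sigma_i)$.

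*Step 2: the remainder vanishes.* Put $r_i=v_i-u_i$. For non-zero constants $C_i$,

$$\bar r_i(x)=\int_x^{x+\varepsilon(x)}v_i\doteq C_i\,\varepsilon(x)\,\phi(x;\mu_i,\sigma_i^2).$$

Suppose $\varepsilon\not\equiv0$. By analyticity, $\varepsilon(x)\ne0$ for arbitrarily large $x$, so $r_i\neq0$. Let the leading term of $r_i$ have mean $\alpha_i$ and variance $\beta_i^2$. By (1),

$$\log|\varepsilon(x)|=\frac{(x-\mu_i)^2}{2\sigma_i^2}-\frac{(x-\alpha_i)^2}{2\beta_i^2}-\log x+C_i'+\frac{\alpha_i}x+\frac{\alpha_i^2/2-\beta_i^2}{x^2}+O(x^{-3}).$$

Compare again $i=1,2$. The negative powers give $(\alpha_1,\beta_1)=(\alpha_2,\beta_2)$. The positive powers then give $(\mu_1,\sigma_1)=(\mu_2,\sigma_2)$, a contradiction. □

**Proposition A.6** (special case of Khovanskii 1991; see Gabrielov and Vorobjov 2004). *Let $h_1,\dots,h_r$ be analytic on $\mathbb R^2$. Assume that each first partial derivative of $h_j$ is a polynomial of degree at most two in the coordinates and $h_1,\dots,h_j$. Then a system of two equations that are affine in $h_1,\dots,h_r$ has at most $2^{r(r-1)/2}5^r$ solutions with non-zero Jacobian.*

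### Proofs of the propositions of Sections 3–5

**Proof of Proposition 1(i).** Taking products with a standard Gaussian reduces the problem to one axis. Adding cut points, we may assume that there are exactly $4K-3$ of them, with bins $I_1,\dots,I_{4K-2}$. For $K=1$, take two Gaussians centred at the cut point with different variances.

For $K\ge2$, let

$$u(x)=\varphi(x)\left(1-e^{\alpha+\beta x-x^2}\right),\qquad J_j(\beta)=\int_{I_j}\varphi(x)e^{\beta x-x^2}dx.$$

The derivative of $\log(J_{2K}/J_1)$ is a difference of two tilted means, so it is at least the distance between $I_1$ and $I_{2K}$. Hence we can choose $\beta$, and then $\alpha$, so that $u$ has integral zero on both bins. The Jacobian of these two integrals in $(\alpha,\beta)$ is non-zero, again because the tilted means differ.

The two roots of $\alpha+\beta x-x^2$ now lie in $I_1$ and $I_{2K}$. So $u$ is negative on $I_2,\dots,I_{2K-1}$ and positive on $I_{2K+1},\dots,I_{4K-2}$. Split each of these two runs into $K-1$ pairs of adjacent bins. Let $b_j$ be the cut point inside the $j$-th pair, and consider

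$$f=u+\sum_{j=1}^{2K-2}w_j\,\phi(\cdot\,;b_j+\epsilon t_j,\epsilon^2).$$

As $\epsilon\to0$, the $j$-th term puts masses $w_j\Phi(-t_j)$ and $w_j\Phi(t_j)$ on its pair and none elsewhere, locally uniformly in $(w_j,t_j)$. In the limit, we can choose $(w_j,t_j)$ to cancel the masses of $u$ on that pair. Then $K-1$ of the $w_j$ are positive and $K-1$ are negative.

This is a zero of the limiting map from $(\alpha,\beta,w,t)\in\mathbb R^{4K-2}$ to the bin masses. Its Jacobian is block triangular with invertible diagonal blocks. By invariance of the local degree, a nearby zero exists for small $\epsilon>0$. The resulting $f$ is annihilated and has $K$ positive and $K$ negative distinct terms. Normalizing the two parts gives distinct elements of $\mathcal M_K$ with the same table. □

**Proof of Proposition 1(ii).** We recall the identity of Plackett (1954). For a bivariate Gaussian with standard deviations $\sigma_1,\sigma_2$ and correlation $\rho$,

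$$\partial F/\partial\rho=\sigma_1\sigma_2\,\phi.\tag{3}$$

For $K=1$, Proposition A.1 determines the means and variances, and (3) determines the correlations by monotonicity. This holds on every grid with two cut points per axis.

Let $K\ge2$. Then $R_d\ge4K-2$ and $R_d\ge(7K+1)/2$. Call $G_S$ *good* if it annihilates no non-zero signed mixture of length at most $2K$. We prove by induction on $s=|S|$ that almost every $G_S$ is good. The case $s=1$ follows from Proposition A.1.

Let $S=\{1,\dots,s\}$ with $s\ge2$, and put $q=\sum_{d\in S}R_d$. For almost every $G_S$, all the $G_{S\setminus\{d\}}$ are good. Any non-zero signed mixture of length at most $2K$ annihilated by such a grid is pure. So it suffices to treat pure mixtures.

*Step 1: pure mixtures have few parameters.* Let $f$ be pure, of length $N\le2K$. Record the partitions of its terms according to $\theta^{\{d\}}$ and according to $\theta^{\{d,e\}}$, and let $N_d$ and $N_{de}$ be their numbers of groups. There are finitely many such patterns, and we fix one.

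Up to a factor, $f$ is described by:

- a mean and a variance for each group of each axis;
- a covariance for each group of each pair of axes;
- coefficients with $c_1=1$ that sum to zero on each group of the first axis.

Requiring distinct $\theta_k$ and positive definite matrices defines an open subset $\Lambda$ of an affine space of dimension

$$p=2\sum_dN_d+\sum_{d<e}N_{de}+N-N_1-1.$$

For every $\lambda\in\Lambda$, the corresponding $f_\lambda$ is non-zero. We claim that

$$p+\binom s2<\frac{s(7K+1)}2\le q.\tag{4}$$

Proposition A.2 gives $N_d\le2K/2^{\lceil(s-1)/2\rceil}$, $N_{de}\le2K/2^{\lceil(s-2)/2\rceil}$ and $2^{\lceil s/2\rceil}\le2K$.

- If $s=2$, then $p=N_1+2N_2+2N-1\le7K-1$, and (4) holds.
- If $s=3$, then $p\le5K+3K+2K-1$. So $p+3\le10K+2<3(7K+1)/2$, because $K\ge2$.
- If $s\ge4$, then $2\sum_dN_d\le sK$ and $N\le sK/2$. Since $s-1\le\frac34\,2^{\lceil s/2\rceil}$, we also have $\sum_{d<e}N_{de}\le\frac32sK$. Thus $p<3sK$. Moreover $s-2\le2^{\lceil s/2\rceil-1}\le K$, so $\binom s2\le s(K+1)/2$, and (4) holds.

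*Step 2: a non-vanishing line in each direction.* Suppose that the grids annihilating some $f_\lambda$ do not form a null set. By Proposition A.4, there is a smooth map $\lambda$ on a non-empty open set $U$ of grids such that each $G\in U$ annihilates $f_{\lambda(G)}$. Choose $G^0\in U$ whose subgrids $G^0_{S\setminus\{d\}}$ are all good, and put $f=f_{\lambda(G^0)}$.

For each $d$, there is a node $b^d$ of $G^0_{S\setminus\{d\}}$ such that $x_d\mapsto F(x_d,b^d)$ is not identically zero. Otherwise, differentiating in $x_d$ would show that every slice $f(x_d,\cdot)$ is annihilated by $G^0_{S\setminus\{d\}}$. That grid is good, so all slices would vanish, contradicting $f\ne0$.

For $G\in U$, let $b^d(G)$ be the node with the same indices. By continuity, after shrinking $U$, the function $F_{\lambda(G)}(\cdot,b^d(G))$ is not identically zero for any $G\in U$ and any $d$. It is analytic, so it has countably many zeros. These include all the cut points of $G_d$.

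*Step 3: the count.* Map $G\in U$ to $\lambda(G)$ together with the finite coordinates $b^d_e(G)$ for $d<e$. This smooth map has at most $p+\binom s2$ components.

Its value determines $\lambda$ and $b^1$, which leaves countably many possibilities for $G_1$. Once $G_1$ is chosen, $b^2$ is known, which leaves countably many possibilities for $G_2$, and so on. All fibres are therefore countable. By (4), however, some fibre contains a manifold of positive dimension. This contradiction completes the induction. □

**Proof of Proposition 2(i).** Suppose that two distinct elements of $\mathcal M_K$ have the same table. By Proposition A.2, some subgrid in dimension $s\le s_0$ annihilates a non-zero signed mixture $f$ of length at most $2K$. We bound the zeros of $F$ on lines parallel to an axis, say the first. The system below is a form of the known differential equations for orthant probabilities (Plackett 1954; Koyama and Takemura 2015).

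Fix real numbers $b_2,\dots,b_s$ and one component, with density $\phi$ and distribution function $F_k$. For $T\subset\{2,\dots,s\}$, put

$$y_{k,T}(x)=\Big(\partial_1\prod_{j\in T}\partial_j\Big)F_k(x,b_2,\dots,b_s).$$

On the slice $x_T=b_T$, the function $\phi$ is a multiple of a Gaussian density with some mean $\nu$ and positive definite covariance matrix $\Gamma$. It therefore satisfies $\sum_{j\notin T}\Gamma_{1j}\partial_j\phi=-(x_1-\nu_1)\phi$. Integrating over $x_j\le b_j$ for $j\notin T\cup\{1\}$ yields

$$\Gamma_{11}\,y_{k,T}'=-(x-\nu_1)\,y_{k,T}-\sum_{j\notin T\cup\{1\}}\Gamma_{1j}\,y_{k,T\cup\{j\}}.\tag{5}$$

Order the pairs $(k,T)$ by decreasing $|T|$. Then (5) is a system as in Proposition A.3, of size at most $m=2^sK$, and $\partial_1F(\cdot,b)=\sum_kc_ky_{k,\emptyset}$. If $F(\cdot,b)$ has $m^3$ zeros, its derivative has at least $m^3-1>m^3/2$ zeros. The derivative then vanishes identically, and so does $F(\cdot,b)$.

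Every $R_d$ is at least $m^3$. Hence $F$ vanishes on $\mathbb R\times G_2\times\dots\times G_s$, then on $\mathbb R^2\times G_3\times\dots\times G_s$, and finally everywhere. This contradicts $f\neq0$. The last claim follows from $2^{s_0}\le4K^2$. □

**Proof of Proposition 2(ii).** The case $K=1$ was treated above, so let $K\ge2$. For almost every $\psi$, the proportions are distinct and the components have distinct margins on each axis. By Proposition A.1, a competitor with the same tables has the same univariate margins. Matching components through their proportions, we see that it has the same proportions, means and variances. Only correlations can differ.

Fix these parameters and a pair of axes. For $\rho\in(-1,1)^K$, let $V(\rho)$ be the vector of values of the bivariate distribution function at the finite nodes. By (3), $\partial V/\partial\rho_k$ is a positive multiple of the $k$-th component density evaluated there.

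Any $K+1$ distinct bivariate Gaussian densities are linearly independent on these nodes. Indeed, $R_d\ge4K-2>2K$. By Proposition A.1, a combination vanishing at the nodes vanishes on each horizontal grid line, hence on every vertical line.

If $\rho\neq\tilde\rho$, the map $(\rho,\tilde\rho)\mapsto V(\rho)-V(\tilde\rho)$ therefore has rank at least $K+1$ at that point. Its zeros off the diagonal are covered by countably many manifolds of dimension $K-1$, so their projection on $\rho$ is null. The exceptional set of $\psi$ is measurable, being a projection of a $\sigma$-compact set. Fubini's theorem and a union over the pairs of axes finish the proof. □

**Proof of Proposition 3.** If $G$ is identifiable, so is each $G_S$, as one sees by taking products with a standard Gaussian. The tables of order $s_0$ thus determine the margins of order $s_0$. These determine the mixture by Proposition A.2.

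Conversely, let $\phi_\pm$ be the standard bivariate Gaussian densities with correlations $\pm\frac12$. On the first $s_0$ variables, form the tensor product of $\lfloor s_0/2\rfloor$ copies of $\phi_+-\phi_-$. If $s_0$ is odd, include one factor $\varphi(x)-\varphi(x-1)$. Multiply by standard Gaussian densities in the remaining variables.

The product has $2^{\lceil s_0/2\rceil-1}\le K$ terms of each sign. It is therefore a non-zero multiple of a difference of two elements of $\mathcal M_K$. Every margin that omits one of the first $s_0$ variables is zero. □

**Proof of Proposition 4.** The estimator minimizes the sum of the Kullback–Leibler divergences from the empirical tables of order $s_0$ to the model tables. At the true parameter, this sum tends to zero almost surely. By Pinsker's inequality, the fitted tables converge to the true ones. By Proposition 3, every limit point of $\hat\psi$ defines the true law. Compactness and the continuity of the law in $\psi$, for total variation, give the result. □

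**Proof of Proposition 5.** The $g_d$ are increasing analytic diffeomorphisms, and $(g_1(X_1),\dots,g_D(X_D))$ has law $\tilde P$. The densities therefore satisfy

$$f(x)=\tilde f\big(g_1(x_1),\dots,g_D(x_D)\big)\prod_eg_e'(x_e).$$

Fixing all coordinates except $x_d$ gives an identity $u=(v\circ g_d)g_d'$ between univariate signed mixtures. Since $X_d$ is not independent of the other coordinates, two of the slices $u$ are linearly independent. Proposition A.5 applies. □

**Proof of Proposition 6.** Let $(\tilde P,\tilde G)$ have the same tables of order two as $(P,G)$. The univariate tables show that $g_d$ maps $G_d$ onto $\tilde G_d$. For each pair of axes, the function

$$H(x,y)=F_{de}(x,y)-\tilde F_{de}\big(g_d(x),g_e(y)\big)$$

therefore vanishes at the finite nodes of $G_d\times G_e$. We first show that $H\equiv0$.

*Case (i).* The function $H$ is unchanged when increasing affine maps are applied to the axes of $\tilde P$. So we may give the first component of $\tilde P$ standard margins. With $P$ fixed, $H=H_\lambda$ then depends analytically on $6K-5$ parameters. Let $\Lambda$ be the open set on which $H_\lambda\not\equiv0$, and put $R=6K-4$.

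Consider the vectors $(a_{di},a_{ei})_{i\le R}\in\mathbb R^{2R}$ such that $H_\lambda(a_{di},a_{ei})=0$ for all $i\le R$ and some $\lambda\in\Lambda$. Suppose that they do not form a null set. By Proposition A.4 and the remark following it, a single $\lambda$ then works on a manifold of dimension at least $2R-(6K-5)=R+1$. But this manifold lies in $\{H_\lambda=0\}^R$, which is a countable union of manifolds of dimension at most $R$. This is impossible. Hence, for almost every $G$, we have $H\equiv0$ for all competitors.

*Case (ii).* Fix $y$ and $\epsilon$. The simple solutions of $H(x,y)=\epsilon$ correspond to the solutions $(x,\tilde x)$, with non-zero Jacobian, of

$$F_d(x)=\tilde F_d(\tilde x),\qquad F_{de}(x,y)-\tilde F_{de}(\tilde x,g_e(y))=\epsilon.$$

For each of the two mixtures, list the $K$ marginal component densities, the $2K$ functions of (5) with $s=2$, and the two distribution functions above. These $r=6K+4$ functions satisfy the hypothesis of Proposition A.6. So there are at most $M=2^{r(r-1)/2}5^r<2^{70K^2}$ simple solutions.

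Suppose that $H(\cdot,y)\not\equiv0$ has at least $Z$ zeros. For small regular values $\pm\epsilon$, the equations $H=\epsilon$ and $H=-\epsilon$ have together at least $2Z$ simple solutions. Thus $Z\le M$. It follows that $H(\cdot,y)\equiv0$ for each cut point $y$ of $G_e$. The same argument in the other variable gives $H\equiv0$.

*End of the proof.* In both cases, all bivariate copulas of $P$ and $\tilde P$ agree. Since $P$ has no isolated variable, Proposition 5 applied to pairs shows that every $g_d$ is affine. Undoing these maps, we may assume that $\tilde G=G$ and that $P$ and $\tilde P$ have the same bivariate margins.

In case (i), almost every $G$ is identifiable by Proposition 1, because $6K-4\ge R^*(K)$. In case (ii), $G$ is identifiable by Proposition 2. Equality of the tables of order $s_0$ then gives $\tilde P=P$ by Proposition 3.

If the components of $P$ have distinct margins on each axis, so do those of $\tilde P$, and the bivariate margins already suffice. The first axis labels the components and gives their proportions. The pair $(1,d)$ gives their parameters on axis $d$, and the pair $(d,e)$ gives their covariances. □
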